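# A short convergence proof for the mixed primal–dual bases algorithm with more constraints than dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer (1999) extended the mixed primal–dual bases algorithm of Fraser and Massam (1989) to least-squares problems over cones with more constraints than dimensions. A short, self-contained proof of its finite convergence in exact arithmetic is given here. The constraint matrix is arbitrary, and the starting point is interior to the sector of a linearly independent set of constraints. For almost every data vector the algorithm finds the projection, however ties are broken. It does so for every data vector if ties between distinct hyperplanes are broken lexicographically. The proof rests on one observation: a constraint cannot both enter and leave the basis at the same hyperplane. It uses neither the edges of the cone nor duality. It also does not require each step to have positive length, a property that is shown to fail on an open set of data.

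**Keywords:** Cone projection; Least-squares; Shape-restricted regression; Finite convergence; Degeneracy

## 1. Introduction

Fitting a regression function under shape assumptions leads to the problem

$$\text{minimize }\ \|y-\theta\|^2\quad\text{over}\quad \Omega=\{\theta\in\mathbb R^n: A\theta\ge 0\},\tag{1}$$

where $y$ is the data vector and $A$ is an $m\times n$ matrix. The solution is the projection $\Pi(y|\Omega)$. Fraser and Massam (1989) computed it, for $A$ of full row rank, by following a line segment to $y$ and changing one basis vector at a time. Sigmoid and bell shapes require $m>n$. The main result of Meyer (1999, Section 4.2) is that an extension of the algorithm to this case also finds the projection in finitely many steps, apart from ties of probability zero.

To describe the algorithm, let $\gamma^1,\dots,\gamma^m$ be the columns of $-A'$. Call $J\subseteq\{1,\dots,m\}$ *independent* if the $\gamma^j$, $j\in J$, are linearly independent. For such a set, ordinary least squares writes each $x\in\mathbb R^n$ uniquely as

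$$x=\sum_{j\in J}b_j\gamma^j+\theta_J(x),\qquad \langle\gamma^j,\theta_J(x)\rangle=0\ \text{ for } j\in J.\tag{2}$$

Define the linear functions

$$c_{J,j}(x)=\begin{cases}b_j,& j\in J,\\ -\langle\gamma^j,\theta_J(x)\rangle,& j\notin J.\end{cases}\tag{3}$$

The closed *sector* $S_J$ is the set on which all $m$ of these are nonnegative. Thus $x\in S_J$ means that the coefficients in (2) are nonnegative and the residual lies in $\Omega$.

An index $j$ is *violated* at $J$ if $c_{J,j}(y)<0$. Its *wall* is the hyperplane $\{x:c_{J,j}(x)=0\}$, and its *normal* is the vector $v=v(J,j)$ given by

$$\langle v,x\rangle=c_{J,j}(x)/|c_{J,j}(y)|.\tag{4}$$

Because $\langle v,y\rangle=-1$, two walls are equal exactly when their normals are equal.

The algorithm starts from an independent set $J_0$ and a point $y^0$ in the interior of $S_{J_0}$. The usual choice is $J_0=\emptyset$, whose sector is $\Omega$. Step $k=0,1,\dots$ is as follows.

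1. If no index is violated at $J_k$, stop and return $\theta_{J_k}(y)$.
2. Otherwise, move from $y^k$ toward $y$ as far as the first point $y^{k+1}$, possibly $y^k$ itself, that lies on the wall of a violated index $j_k$.
3. Form $J_{k+1}$ by *exchanging* $j_k$: remove it from $J_k$ if it is present, and add it if not.

A *tie* occurs when there are several choices for $j_k$. Call the tie *essential* if the tied indices do not all have the same wall.

**Theorem 1.** *Let $A$ be any $m\times n$ matrix, let $J_0$ be independent, and let $y^0$ be interior to $S_{J_0}$.*

*(a) Let $y\in\mathbb R^n$. Suppose that essential ties, if there are any, are resolved in favor of a lexicographically smallest normal, all other choices being arbitrary. Then no set $J_k$ is repeated, and the algorithm returns $\Pi(y|\Omega)$ after finitely many steps.*

*(b) For fixed $y^0$, the vectors $y$ for which an essential tie can occur lie in finitely many proper subspaces of $\mathbb R^n$. For fixed $y$, the same is true of the starting points $y^0$.*

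In particular, if $y$ has a density, then with probability one the algorithm finds the projection however ties are broken. The theorem contains Meyer's result, without her assumptions of irreducibility and rank $n$. The two formulations are matched in Section 3.2.

The usual argument for methods of this kind is that a moving point cannot return to a convex sector it has left. The difficulty is to exclude a cycle of exchanges during which the point does not move. Meyer develops the edges of $\Omega$ and its polar cone, studies the overlap of sectors, and argues by two orthogonalization computations that each step has positive length. The standard proofs for the related lasso homotopy (Osborne et al., 2000; Lu, 2026, Theorem 10.10) assume that there are no ties. When $m>n$, however, both ties and steps of length zero can have positive probability, as shown in Section 4.

Several treatments of ties are known. Arseneau and Best (1999) and Bringmann et al. (2018) solve an auxiliary quadratic program. Schmelzer (2026) reduces a tie to the least-index theorem of Murty (1974), assuming that the constraints holding with equality are linearly independent. Complementary pivoting applies to dependent constraints (Lemke, 1965; Chang and Cottle, 1980; Ujvári, 2016). Its anti-cycling rules prescribe the pivot, and so do not justify the free choice that Meyer allows.

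The present proof replaces both the positive-step computation and a separate pivoting theorem by a sign, given in Proposition 2(c). An index can enter only if $\gamma^j$ is on the same side of the wall as $y$, and can leave only if it is on the other side. I have not seen this observation used for the purpose, but the remaining ingredients are classical. Moving the starting point is a remedy discussed by Meyer, following Fraser and Massam. Perturbation by powers of $\varepsilon$ and its lexicographic form are due to Charnes (1952) and Dantzig et al. (1955). Examining an index that both enters and leaves during a cycle is familiar from Bland (1977).

Section 2 gives two facts about sectors, and Section 3 proves the theorem. An example and some consequences appear in Section 4.

## 2. The sectors and their walls

The first proposition justifies the stopping rule. It is the standard sufficient condition for a projection (see Robertson et al., 1988).

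**Proposition 1.** *If $J$ is independent and $y\in S_J$, then $\hat\theta=\theta_J(y)$ is the unique solution of (1).*

**Proof.** We have $\hat\theta\in\Omega$, and $\rho=y-\hat\theta$ is a nonnegative combination of the $\gamma^j$ that is orthogonal to $\hat\theta$. For $\theta\in\Omega$ it follows that $\langle\rho,\theta\rangle\le0$, and so

$$\|y-\theta\|^2=\|\rho\|^2+\|\hat\theta-\theta\|^2-2\langle\rho,\theta\rangle\ \ge\ \|y-\hat\theta\|^2+\|\hat\theta-\theta\|^2.\qquad\square$$

The second describes a single exchange.

**Proposition 2.** *Let $j$ be violated at the independent set $J$, with normal $v$, and let $K$ be obtained from $J$ by exchanging $j$. Then*

*(a) $K$ is independent;*

*(b) every $x\in S_J$ on the wall of $j$ belongs to $S_K$;*

*(c) $\langle v,\gamma^j\rangle>0$ if $j$ is removed, and $\langle v,\gamma^j\rangle<0$ if $j$ is added.*

**Proof.** (a) Removal preserves independence. If $j$ is added, then $\langle\gamma^j,\theta_J(y)\rangle>0$, so $\gamma^j$ is outside the span of the $\gamma^i$, $i\in J$.

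(b) On the wall, either $j\in J$ and $b_j=0$, or $j\notin J$ and $\gamma^j\perp\theta_J(x)$. Deleting or inserting the term $0\cdot\gamma^j$ therefore turns the decomposition (2) for $J$ into the one for $K$. The other coefficients and the residual are unchanged.

(c) Put $x=\gamma^j$ in (3). If $j\in J$, the value is $1$. If $j\notin J$, it is $-\|\theta_J(\gamma^j)\|^2$, which is negative by (a). $\square$

## 3. The mixed primal–dual bases algorithm

### 3.1. Finite convergence

Parametrize the segment from $y^0$ toward $y$ by $y(\lambda)=(y^0+\lambda y)/(1+\lambda)$, $0\le\lambda<\infty$. For any normal $v$,

$$\langle v,y(\lambda)\rangle=\frac{\langle v,y^0\rangle-\lambda}{1+\lambda}.\tag{5}$$

The time $\langle v,y^0\rangle$ at which a wall is reached is thus linear in the starting point.

**Proposition 3.** *However ties are broken, every step is well defined, $J_k$ is independent, and $y^k=y(\lambda_k)\in S_{J_k}$ with $0=\lambda_0\le\lambda_1\le\cdots$. The possible choices of $j_k$ are the minimizers in*

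$$\lambda_{k+1}=\min\{\langle v(J_k,j),y^0\rangle: j\text{ violated at }J_k\}.\tag{6}$$

**Proof.** Suppose that $J_k$ is independent, $y^k=y(\lambda_k)\in S_{J_k}$, and some index is violated. By (5), each violated index has its wall at a time no earlier than $\lambda_k$, and $c_{J_k,j}$ is nonnegative until that time. This gives (6) and $\lambda_{k+1}\ge\lambda_k$. For the other indices, $c_{J_k,j}$ is nonnegative at $y^k$ and at $y$, hence between them. So $y^{k+1}\in S_{J_k}$, and parts (a) and (b) of Proposition 2 complete the induction. $\square$

**Proof of Theorem 1.** (a) There are finitely many normals $v(J,j)$, and they do not depend on the starting point. Let $z=y^0+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)'$. For small $\varepsilon>0$, the point $z$ is interior to $S_{J_0}$, and the values $\langle v,z\rangle$ are ordered as the vectors $(\langle v,y^0\rangle,v_1,\dots,v_n)$ are ordered lexicographically. In particular, distinct normals have distinct values.

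By (6) and the hypothesis on ties, the chosen normal $v^k=v(J_k,j_k)$ minimizes $\langle v,z\rangle$ over the indices violated at $J_k$. The same exchanges therefore form a run of the algorithm started at $z$. By Proposition 3 for that run, $\langle v^k,z\rangle$ is nondecreasing in $k$.

Suppose that $J_k=J_l$ with $k<l$. The two minimum values are then equal, so $\langle v^i,z\rangle$ is constant for $k\le i\le l$, and hence $v^k=v^{k+1}=\dots=v^l$. In passing from $J_k$ back to the same set, the index $j_k$ is both added and removed. The normal is the same on both occasions, which contradicts Proposition 2(c).

Thus no set is repeated, and the algorithm stops. At that step $y\in S_{J_k}$, so the output is $\Pi(y|\Omega)$ by Proposition 1.

(b) Since $y^0$ is interior to $S_{J_0}$, we have $\lambda_1>0$. At an essential tie, therefore, $y^0+\lambda y$ lies in the intersection $V$ of two distinct walls for some $\lambda>0$. Hence

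$$y\in V+\mathbb Ry^0\qquad\text{and}\qquad y^0\in V+\mathbb Ry.$$

Both subspaces are proper because $\dim V=n-2$. Every wall is the kernel of one of the functions (3), so $V$ comes from a finite list that depends only on $A$. $\square$

### 3.2. Meyer's formulation

This subsection is needed only for the comparison with Meyer (1999). Her steps also use independent sets $J$, and $S_J$ is the closure of her sector $\Omega_J$. Her bounds (16) and (17) on the step length are the two cases of

$$\alpha_{k+1}\le\frac{c_{J_k,j}(y^k)}{c_{J_k,j}(y^k)-c_{J_k,j}(y)},\qquad j\text{ violated at }J_k,$$

so the algorithm above is hers.

She permits either index to be chosen at a tie when the two new sectors, say $S_K$ and $S_{K'}$, coincide. Such indices have the same wall, so Theorem 1(a) covers this choice. To see this, note that each $\gamma^i$, $i\in K$, lies in $S_K$ with residual zero. Proposition 1 then gives $\theta_{K'}(\gamma^i)=0$. By symmetry, $K$ and $K'$ index vectors with the same span, so $\theta_K=\theta_{K'}$. The proper subspace $\{x:\theta_J(x)=\theta_K(x)\}$ contains both walls by the proof of Proposition 2(b), and hence equals each of them.

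For other ties she mentions two remedies. One is to restart from a nearby point, which succeeds for almost every such point by Theorem 1(b). The other is to shift $y^k$ by a small vector $w$ in the last wall $H$ that was crossed. At the first essential tie, this amounts to replacing $y^0$ by $y^0+(1+\lambda_k)w$, since $\lambda_k$ and the earlier minimizers in (6) are unchanged. A difference of two distinct normals is orthogonal to $y\notin H$, so it is not orthogonal to all of $H$. By (6), almost every small $w\in H$ therefore removes all essential ties.

## 4. An example and applications

**Example 1** (A step of length zero). Let $n=3$, $m=4$, and

$$\gamma^1=(1,0,1)',\quad\gamma^2=(0,1,1)',\quad\gamma^3=(-1,0,1)',\quad\gamma^4=(0,-1,1)'.$$

These are the vertices of a square at height one, so $A$ has rank $3$ and is irreducible in Meyer's sense. Take $J_0=\emptyset$, $y^0=(3,2,-4)'$ and $y=(-1,-1,7)'$. The table lists $c_{J_k,j}(y^0+\lambda y)$. An index is violated when its entry has negative slope.

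| $J_k$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $\lambda_{k+1}$ | Action |
|---|---|---|---|---|---|---|
| $\emptyset$ | $1-6\lambda$ | $2-6\lambda$ | $7-8\lambda$ | $6-8\lambda$ | $1/6$ | add 1 |
| $\{1\}$ | $3\lambda-1/2$ | $3/2-3\lambda$ | $7-8\lambda$ | $11/2-5\lambda$ | $1/2$ | add 2 |
| $\{1,2\}$ | $2\lambda$ | $2\lambda-1$ | $6-6\lambda$ | $6-6\lambda$ | $1$ | add 3 (tied with 4) |
| $\{1,2,3\}$ | $(7\lambda-3)/2$ | $2-\lambda$ | $9(\lambda-1)/2$ | $0$ | $2$ | remove 2 |
| $\{1,3\}$ | $3\lambda-1/2$ | $\lambda-2$ | $4\lambda-7/2$ | $2-\lambda$ | $2$ | add 4 |
| $\{1,3,4\}$ | $(5\lambda+1)/2$ | $0$ | $(7\lambda-5)/2$ | $\lambda-2$ | | stop |

The step from $\{1,3\}$ has length zero. Choosing 4 at the tie leads instead to a step of length zero from $\{2,4\}$, at $\lambda=3$.

The identities $c_{\{1,2\},3}=c_{\{1,2\},4}$ and $c_{\{1,2,3\},2}=c_{\{1,3\},4}$ hold on all of $\mathbb R^3$. The two zero entries vanish identically, and every other comparison that determines the run is strict. The tie and the step of length zero therefore persist for all data near $y$.

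Meyer's argument for positive step length supposes that only the index just exchanged has $c_{J_k,j}(y^k)=0$. This fails at $\{1,3\}$, where both 2 and 4 have that property. The proof in Section 3.1 covers the situation directly: both exchanges take place at the wall $x_2=0$, where 2 can only leave and 4 can only enter.

**Weighted and penalized regression.** These problems minimize $\theta'Q\theta-2u'\theta$ subject to $A\theta\ge0$, with $Q=LL'$ positive definite. As in Meyer's Section 5, the substitution $x=L'\theta$ gives a problem of the form (1), here with data $L^{-1}u$ and constraint matrix $A(L')^{-1}$. Theorem 1 applies to it.

**The classical facts about cones.** Every $A$ admits a starting point. Take a maximal independent set $J_0$ and $y^0=\sum_{j\in J_0}\gamma^j$. Then $c_{J_0,j}(y^0)=1$ for $j\in J_0$, and the other functions (3) vanish identically, so $y^0$ is interior to $S_{J_0}$. By Theorem 1(a), every $y$ lies in a sector. Its projection $\hat\theta$ therefore exists and satisfies

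$$\langle y-\hat\theta,\hat\theta\rangle=0,\qquad\langle y-\hat\theta,\theta\rangle\le0\ \text{ for all }\theta\in\Omega.$$

The computation in Proposition 1 shows that these conditions characterize $\hat\theta$ in $\Omega$, which is Meyer's Theorem 1. If $y$ is in the polar cone, then $\|\hat\theta\|^2=\langle y,\hat\theta\rangle\le0$, so (2) expresses $y$ as a nonnegative combination of the $\gamma^j$. These facts, from which the original proof starts, thus follow from the convergence of the algorithm.
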